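# A Majority Threshold for State Bounds in Global Optimization with Closed Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when conservation of mass keeps differential-inequality state bounds tight for all time. Consider a closed, strongly connected first-order reaction network with rate constants in a fixed positive box. Let $m$ be the largest fraction of the equilibrium mass held by one species together with its direct precursors. On a parameter box of width $\delta$ and bounded aspect ratio, the bounds that impose conservation exactly have width of order $\delta/(\delta+1/t+(2m-1)_+)$ at every time $t\ge1$. If $m\le 1/2$, the lower bounds tend to zero however small the box is, and the convex relaxations built on them fail as well. For least-squares estimation of $d$ rate constants on a horizon $T$, longest-edge branch-and-bound needs $O(1)$ nodes if $m>1/2$ throughout the parameter set. It needs order $T^d$ nodes if $m<1/2$ at the true parameter, the data carry small periodic noise, and the tolerance is below half the noise power. A local form of the criterion is proved for nonlinear compartmental models, and an obstruction is given for general kinetics with several linear invariants.

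**Key words:** Convex relaxations, differential inequalities, dynamic optimization, reaction invariants, state bounds

## 1. Introduction

Deterministic global optimization with ordinary differential equations (ODEs) embedded requires enclosures of the states on each box of parameters. Differential inequalities supply such enclosures cheaply (Walter, 1970; Harrison, 1977), but they can become useless on long horizons even when every trajectory settles to an equilibrium. The usual remedy is to add physical information about the solution.

Singer and Barton (2006a,b) intersect the evolving bounds with a natural bounding set, and they build affine state relaxations and a branch-and-bound algorithm on the result. Their motivating source of natural bounds is conservation of mass, and one of their case studies is the series reaction A ⇌ B ⇌ C. Their natural set is an interval. It keeps the bounds finite but need not keep them informative.

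Later methods use the conservation law itself. Scott and Barton (2010, 2013) exploit affine invariants through interval refinement, and Harwood et al. (2016) embed linear programs in the bounding equations. Shen and Scott (2017) and Gould et al. (2025) create further invariants by adding redundant states. These papers prove validity and report large improvements on examples. Schaber et al. (2019) prove convergence orders for differential-inequality bounds and relaxations, with upper estimates of the time-dependent prefactors. Houska et al. (2015) obtain local stability by propagating sets other than intervals. We know of no result that identifies the networks for which an invariant makes interval bounds tight for all time.

In this paper, we answer that question for closed, strongly connected first-order networks. Conservation of mass gives bounds that converge uniformly in time if and only if *some species and its direct precursors hold more than half of the equilibrium mass*. One such species suffices for the entire network, and the rate constants enter the criterion only through the equilibrium composition. For interval refinement, the majority must be held by a species and a single precursor. We prove matching upper and lower estimates of the width, find the limiting box when the criterion fails, and derive the consequences for relaxations and node counts. For example, interval refinement succeeds for all positive rate constants in a reversible series reaction exactly when there are at most three species. Linear programming succeeds exactly when there are at most five.

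The fraction one half has precedents elsewhere. The $\ell_\infty$ ergodicity coefficient of a stochastic matrix is the largest difference between the upper and lower halves of a sorted row or column (Ipsen and Selee, 2011; De Pasquale et al., 2024). That coefficient measures contraction in one fixed norm and involves every coordinate, whereas here the box changes shape and one coordinate decides the outcome. Condition (14) below has the form of the null space conditions of sparse recovery (Donoho and Huo, 2001). Our Lyapunov function comes from the Poisson equation, a standard device for Markov chains.

## 2. Problem Formulation

Vector inequalities are componentwise, $a_+=\max\{a,0\}$, $z[S]=\sum_{j\in S}z_j$, and $\Delta=\{z\ge0:\mathbf 1^Tz=1\}$.

**PROBLEM 2.1.** Let $d$ reactions $j\to i$, $j\neq i$, form a strongly connected directed graph on $n\ge2$ species. Let $P\subset(0,\infty)^d$ be a compact box with nonempty interior. For $k\in P$, put $k_i=\sum_{i\to l}k_{il}$ and let $x(t,k)$ solve

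$$\dot x_i=f_i(x,k)=\sum_{j\to i}k_{ji}x_j-k_ix_i,\qquad x(0)=x_0\in\Delta. \tag{1}$$

Given bounded measurable data $\hat x$, minimize over $P$

$$J_T(k)=\frac1T\int_0^T\|x(t,k)-\hat x(t)\|_2^2\,dt .$$

Write $f(x,k)=A(k)x$, and let $\pi(k)\in\Delta$ be the unique equilibrium. Let $\kappa^L$ and $\kappa^U$ be the smallest and largest rate constants occurring in $P$. The entries of $e^{A(k)/2}$ are at least some $\mu>0$ on $P$, and $\pi$ is smooth. Doeblin's contraction argument therefore gives $\lambda,L>0$, independent of $x_0$, such that

$$x_i(t,k)\ge\mu\ \ (t\ge\tfrac12),\quad \|x(t,k)-\pi(k)\|_1\le Le^{-\lambda t},\quad \|\pi(k)-\pi(k')\|_1\le L\|k-k'\|_\infty. \tag{2}$$

**DEFINITION 2.2.** A *grouping* assigns to each species $i$ a partition $\mathcal G_i$ of its precursors $\{j:j\to i\}$. The sets $S=\{i\}\cup G$ with $G\in\mathcal G_i$ are its *blocks*. Define

$$m(k)=\max_{\text{blocks }S}\pi(k)[S],\qquad \sigma(k)=(2m(k)-1)_+,\qquad \Theta(\rho,t,k)=\frac{\rho}{\rho+1/t+\sigma(k)} .$$

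By (2), $\sigma$ is Lipschitz with constant $L$, and every block satisfies

$$2x(t,k)[S]-1\le s(t):=\sigma(k)+Le^{-\lambda t}. \tag{3}$$

Split $f_i=\sum_{G\in\mathcal G_i}f_{i,G}$, where $f_{i,G}(z,q)=\sum_{j\in G}q_{ji}z_j-q_iz_i/|\mathcal G_i|$. For a box $[v,w]$, define the faces

$$F_i^L=\{z\in[v,w]:\mathbf 1^Tz=1,\ z_i=v_i\},\qquad F_i^U=\{z\in[v,w]:\mathbf 1^Tz=1,\ z_i=w_i\}.$$

On a box $K\subseteq P$ with longest edge $\delta$, the *state bounds* solve

$$\dot v_i=\sum_{G\in\mathcal G_i}\min_{F_i^L\times K}f_{i,G},\qquad \dot w_i=\sum_{G\in\mathcal G_i}\max_{F_i^U\times K}f_{i,G},\qquad v(0)=w(0)=x_0. \tag{4}$$

Two groupings are of practical interest.

* The *joint* grouping puts all precursors of $i$ in one group. Then (4) optimizes $f_i$ exactly on each face by linear programming. This is Theorem 4.1 of Singer and Barton (2006a), taken with equality and with $\Delta$ in place of the natural interval.
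* The *separate* grouping uses singletons. Then (4) replaces each face by its interval hull and applies interval arithmetic. This is interval refinement.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the network, the grouping and $P$, unless stated otherwise.

*Remark 2.3.* With the natural set $[0,1]^n$ alone, the lower bounds solve $\dot v_i=\sum_{j\to i}k^L_{ji}v_j-k^U_iv_i$, where $K=[k^L,k^U]$. Summing over $i$ gives $\mathbf 1^Tv(t)\le e^{-\delta_0t}$, where $\delta_0$ is the shortest edge of $K$. Without the invariant, the lower bounds therefore decay to zero in every network.

## 3. Development of the Threshold

The analysis begins by showing that (4) is well posed. The inequalities (5) are the reachability conditions for probability intervals of de Campos et al. (1994).

**LEMMA 3.1.** *System (4) has a unique solution on $[0,\infty)$. Its faces are nonempty, and $0\le v(t)\le x(t,k)\le w(t)\le1$ for all $k\in K$.*

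*Proof.* Let $D$ be the polytope of pairs $0\le v\le w$ with

$$w_i+\sum_{j\ne i}v_j\le1\le v_i+\sum_{j\ne i}w_j\qquad\text{for all }i. \tag{5}$$

On $D$ all faces are nonempty and $w\le 1$. The faces are Lipschitz in $(v,w)$ for the Hausdorff distance (Hoffman, 1952), so the right-hand side of (4) is Lipschitz on $D$.

Consider (1) and (4) together on the polytope $\{(v,x,w):(v,w)\in D,\ x\in[v,w]\cap\Delta\}$. By Nagumo's invariance theorem, it suffices to check that the vector field points weakly inward at each active constraint.

If $v_i=0$, then $\dot v_i\ge0$. If $x_i=w_i$, then $x\in F_i^U$, so $\dot w_i\ge\dot x_i$. The case $x_i=v_i$ is symmetric.

Suppose that $w_i+\sum_{j\ne i}v_j=1$. Then $F_i^U$ is a single point $z$, and $z\in F_j^L$ for every $j\ne i$. Choose $q\in K$ largest on the reactions into $i$ and smallest on those out of $i$. Then $\dot w_i=f_i(z,q)$ and $\dot v_j\le f_j(z,q)$. Hence $\dot w_i+\sum_{j\ne i}\dot v_j\le\mathbf 1^Tf(z,q)=0$. The other inequality in (5) is symmetric. □

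The next lemma spreads a gain obtained at one block over the whole network.

**LEMMA 3.2.** *Let $A$ be irreducible with nonnegative off-diagonal entries and zero column sums, and let $\pi\in\Delta$ satisfy $A\pi=0$. Given an index set $S$ and $\kappa>0$, there are $\eta>0$ and $\nu\in[\frac12,\frac32]^n$ such that*

$$\nu^T(Az-\ell)\le2\eta\,\big(a-\pi[S]\,\mathbf 1^Tz\big)$$

*whenever $z\in\mathbb R^n$, $a\in\mathbb R$, $\ell\ge0$ and $\mathbf 1^T\ell\ge\kappa(z[S]-a)$. For $A=A(k)$ with $k\in P$, the number $\eta$ can be chosen independently of $k$ and $S$.*

*Proof.* Let $\mathbf 1_S$ be the indicator vector of $S$. Put $g=\mathbf 1_S-\pi[S]\mathbf 1$ and $h=-\int_0^\infty e^{A^Tt}g\,dt$. The integral converges because $\pi^Tg=0$, and $A^Th=g$. For $A=A(k)$, (2) gives $\|h\|_\infty\le L/\lambda$.

Take $0<\eta\le\kappa/4$ with $\eta\|h\|_\infty\le1/4$, and set $\nu=\mathbf 1+2\eta h$. Then

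$$\nu^TAz=2\eta\big(z[S]-\pi[S]\mathbf 1^Tz\big),\qquad \nu^T\ell\ge\tfrac\kappa2(z[S]-a)_+\ge2\eta(z[S]-a).$$

Subtracting proves the lemma. □

The following two lemmas limit what the invariant can achieve.

**LEMMA 3.3.** *Let $[v,w]$ be any box, let $y\in[v,w]$, and let $S=\{i\}\cup G$ be a block.*

*(a) If $y_i=w_i$ and $F_i^U\neq\emptyset$, some $z\in F_i^U$ satisfies $\sum_{j\in G}(y_j-z_j)_+\le(y[S]+v[S^c]-1)_+$.*

*(b) If $y_i=v_i$ and $F_i^L\neq\emptyset$, some $z\in F_i^L$ satisfies $\sum_{j\in G}(z_j-y_j)_+\le(1-y[S]-w[S^c])_+$.*

*Proof.* For (a), start from the point equal to $y$ on $S$ and to $v$ off $S$. If its sum is below one, raise coordinates other than $i$ until the sum is one. Otherwise, lower coordinates in $G$ until the sum is one. This can be done within the box, because $F_i^U\ne\emptyset$ means $w_i+\sum_{j\ne i}v_j\le1\le\mathbf 1^Tw$. Part (b) is symmetric. □

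**LEMMA 3.4.** *Let $B=n\kappa^U/\mu$ and $\alpha,\rho,t>0$. Suppose that $\psi\ge0$ is absolutely continuous on $[t/2,t]$ and that $\dot\psi\ge\rho(\alpha-\psi)-Bs\psi$ almost everywhere on $\{\psi<\alpha\}$. Then*

$$\psi(t)\ge\alpha\exp\!\Big(-\frac{BL}{\lambda}e^{-\lambda t/2}\Big)\frac{\rho}{\rho+B\sigma(k)+2/t}.$$

*In particular, $\psi(t)\gtrsim\alpha\,\Theta(\rho,t,k)$. If $\sigma(k)=0$, the displayed bound tends to $\alpha$ as $t\to\infty$.*

*Proof.* Let $\chi$ solve the corresponding linear equation with $\chi(t/2)=0$. Since $\chi<\alpha$, the inequality for $\psi$ holds almost everywhere on $\{\psi<\chi\}$. Gronwall's lemma then gives $\psi\ge\chi$. With $b=\rho+B\sigma(k)$, variation of constants gives

$$\chi(t)\ge\alpha\rho\exp\!\Big(-\frac{BL}{\lambda}e^{-\lambda t/2}\Big)\frac{1-e^{-bt/2}}{b}.$$

Finally, $1-e^{-u}\ge u/(1+u)$ for $u\geq0$. □

For $k\in K$, $x=x(t,k)$ and $t\ge1/2$, define the relative margin

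$$\theta(t)=\min_i\frac{\min\{x_i-v_i,\ w_i-x_i\}}{x_i}\in[0,1].$$

Almost everywhere, the derivative of a minimum of finitely many absolutely continuous functions equals the derivative of any function attaining it. We use this fact repeatedly.

**THEOREM 3.5.** *Let $K\subseteq P$ have longest edge $\delta>0$, and let $k\in K$.*

*(a) For all $t>0$, $\ \|w(t)-v(t)\|_1\lesssim\Theta(\delta,t,k)$.*

*(b) If $K\supseteq k+[-\rho,\rho]^d$ with $\rho>0$, then $\theta(t)\gtrsim\Theta(\rho,t,k)$ for all $t\ge1$. If also $m(k)\le1/2$, then $\theta(t)\to1$.*

*Consequently, for boxes of bounded aspect ratio with center $k$,*

$$w_i(t)-v_i(t)\asymp\frac{\delta}{\delta+1/t+(2m(k)-1)_+}\qquad\text{for all }i\text{ and }t\ge1,$$

*with constants that also depend on the bound for the aspect ratio.*

*Proof.* (a) Put $A=A(k)$, $r=w-v$ and $R=\mathbf 1^Tr$. For each $i$ and $G\in\mathcal G_i$, let $z^{U,G}$ and $z^{L,G}$ be optimal states in (4), and let $\zeta^G=z^{U,G}-z^{L,G}$. Replacing the optimal parameters by $k$ costs $O(\delta)$. Hence

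$$\dot r_i\le(Ar)_i-\ell_i+O(\delta),\qquad \ell_i=\sum_{G\in\mathcal G_i}\sum_{j\in G}k_{ji}(r_j-\zeta^G_j)\ge0. \tag{6}$$

Summing gives $\dot R\le O(\delta)$, so $R\lesssim\delta t$. Also $R\le n$.

Now suppose that $\sigma(k)>0$, and take a block $S=\{i\}\cup G$ with $\pi[S]=m(k)$. We have $\zeta^G_i=r_i$, $\mathbf 1^T\zeta^G=0$ and $|\zeta^G|\le r$. Therefore

$$\sum_{j\in G}(r_j-\zeta_j^G)=r[S]+\zeta^G[S^c]\ge r[S]-r[S^c]=2\big(r[S]-R/2\big). \tag{7}$$

Apply Lemma 3.2 with $\kappa=\kappa^L$, $z=r$ and $a=R/2$. It gives

$$\frac{d}{dt}\nu^Tr\le-\eta\,\sigma(k)R+O(\delta).$$

Since $R/2\le\nu^Tr\le3R/2$ and $r(0)=0$, it follows that $R\lesssim\delta/\sigma(k)$. The three estimates of $R$ together give (a).

(b) Let $t\ge1/2$. Suppose that $y=\beta x\in[v,w]$ for some $\beta\ge0$, with $y_i=w_i$. In (4), use the points supplied by Lemma 3.3(a), and use the parameter obtained from $k$ by lowering one rate constant out of $i$ by $\rho$. This gives

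$$\dot w_i\ge\beta\dot x_i+\rho\beta x_i-n\kappa^U\max_S\,(\beta x[S]+v[S^c]-1)_+ ,$$

and hence

$$\frac d{dt}\frac{w_i}{x_i}\ge\rho\beta-B\max_S\,(\beta x[S]+v[S^c]-1)_+ . \tag{8}$$

If instead $y_i=v_i$, use Lemma 3.3(b) and raise that rate constant by $\rho$. Then

$$\frac d{dt}\frac{v_i}{x_i}\le-\rho\beta+B\max_S\,(1-\beta x[S]-w[S^c])_+ . \tag{9}$$

Apply (8) with $\beta=1+\theta$ or (9) with $\beta=1-\theta$, according to which term attains the minimum defining $\theta$. Since $v\le(1-\theta)x$ and $w\ge(1+\theta)x$, the positive part in either case is at most $\theta(2x[S]-1)_+\le\theta s$. Thus

$$\dot\theta\ge\rho(1-\theta)-Bs\theta\qquad\text{almost everywhere.} \tag{10}$$

Lemma 3.4 with $\alpha=1$ proves (b). The last assertion follows from $w_i-v_i\ge2\mu\theta$. □

When the criterion fails, the limit of the bounds can be identified.

**THEOREM 3.6.** *Let $k$ be an interior point of $K\subseteq P$, and suppose that $m=m(k)\le1/2$. Then $v(t)\to0$, and for every $i$,*

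$$\frac{\pi_i(k)}{m}\le\liminf_{t\to\infty}w_i(t)\le\limsup_{t\to\infty}w_i(t)\le\frac{\pi_i(k)}{m}+O(\delta).$$

*Proof.* Choose $\rho>0$ with $k+[-\rho,\rho]^d\subseteq K$. We have $0\le v\le(1-\theta)x$, and $\theta\to1$ by Theorem 3.5(b). Hence $v\to0$.

Let $\beta(t)=\min_iw_i/x_i\ge1$, and fix $\beta_0<1/m$. For large $t$, every block satisfies $\beta_0x[S]+\mathbf 1^Tv<1$. By (8), $\dot\beta\ge\rho$ almost everywhere on the set of large times where $\beta\le\beta_0$. Thus $\liminf\beta\ge1/m$, which is the first inequality.

For the last inequality, (4) gives

$$\dot w_i\le(Aw)_i-\ell_i+O(\delta),\qquad \ell_i=\sum_{G\in\mathcal G_i}\sum_{j\in G}k_{ji}(w_j-z_j^{U,G})\ge0.$$

Take a block $S$ of mass $m$. Since $z^{U,G}[S]\le1$, we have $\mathbf 1^T\ell\ge\kappa^L(w[S]-1)$. Put $\zeta=w-\pi/m$. Lemma 3.2 with $z=w$ and $a=1$ gives

$$\frac d{dt}\nu^T\zeta\le-2\eta m\,\mathbf 1^T\zeta+O(\delta).$$

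The negative part of $\zeta$ tends to zero, so $\mathbf 1^T\zeta\ge\frac23\nu^T\zeta-o(1)$. Since $m\ge1/n$, we obtain $\limsup\nu^T\zeta\le O(\delta)$. Using again that the negative part vanishes, $\limsup\zeta_i\le O(\delta)$. □

As $K$ shrinks to an interior point $k$, the long-time enclosure therefore tends to the point $\pi$ if $m>1/2$, and to the box $[0,\pi/m]$ if $m\le1/2$. At the threshold, it jumps from $\{\pi\}$ to $[0,2\pi]$.

## 4. Convex Relaxations

State relaxations can be much tighter than the bounds from which they are built. This section shows that relaxations based on differential inequalities do not escape the threshold. Let $Y(t)=[v(t),w(t)]\cap\Delta$. Let $u_{i,G}(t,\cdot,\cdot)$ and $o_{i,G}(t,\cdot,\cdot)$ be the convex and concave envelopes of $f_{i,G}$ on $Y(t)\times K$.

**DEFINITION 4.1.** Locally absolutely continuous functions $c(\cdot,k)\le x(\cdot,k)\le C(\cdot,k)$ are *admissible relaxations* if, for each $k\in K$, almost every $t$ and every $i$,

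$$C_i<w_i\ \Longrightarrow\ \dot C_i\ge\sum_{G\in\mathcal G_i}o_{i,G}(t,z^G,k)$$

for all $z^G\in Y(t)\cap[c,C]$ with $z^G_i=C_i$, and

$$c_i>v_i\ \Longrightarrow\ \dot c_i\le\sum_{G\in\mathcal G_i}u_{i,G}(t,z^G,k)$$

for all $z^G\in Y(t)\cap[c,C]$ with $z^G_i=c_i$.

This class allows exact envelopes and the use of the invariant within the relaxation equations. It contains the choice $(c,C)=(v,w)$.

It also contains the affine relaxations in Theorem 3.9 of Singer and Barton (2006a), for every reference trajectory. There, $\dot C_i$ is the maximum over $\{z\in[c,C]:z_i=C_i\}$ of an affine overestimator of $f_i$ on $[v,w]\times K$. Given the points $z^G$, evaluate this overestimator at the point $z$ with $z_i=C_i$, $z_j=z_j^G$ for $j\in G$, and $z_j=x_j$ otherwise. The terms $q_{ji}z_j$ and $-q_iz_i$ of $f_i$ involve disjoint variables, so the concave envelope of $f_i$ on the box is the sum of their envelopes. That sum at $(z,k)$ is at least $\sum_Go_{i,G}(t,z^G,k)$. The argument for $c$ is symmetric. The same reasoning applies without linearization, as in Song and Khan (2022).

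**THEOREM 4.2.** *There is $t_1$, depending only on the network and $P$, with the following property. Suppose that $K\supseteq k+[-\rho,\rho]^d$ with $\rho>0$, and that $\sigma(k)\le\mu$. Then all admissible relaxations satisfy*

$$\min\{x_i-c_i,\ C_i-x_i\}(t,k)\gtrsim\Theta(\rho,t,k)^2\qquad\text{for all }i\text{ and }t\ge t_1.$$

*If $m(k)\le1/2$, then $\limsup_{t\to\infty}c_i(t,k)\le0$ and $\liminf_{t\to\infty}C_i(t,k)\ge2\pi_i(k)$.*

*Proof.* Choose $t_1\ge2$ with $Le^{-\lambda t_1/2}\le\mu$, and consider times after $t_1/2$. By (3), every block has $x[S]\le\frac12+\mu$. Each species lies in a block with another species, so (2) gives $x_i\le1/2$.

We may therefore apply Lemma 3.3(a) to the box $[0,2x]$ with $y=2x$. Subtracting $x$ from the resulting point gives, for each $i$ and $G\in\mathcal G_i$, a vector $\xi^G$ with

$$|\xi^G|\le x,\qquad\mathbf 1^T\xi^G=0,\qquad\xi^G_i=x_i,\qquad\sum_{j\in G}(x_j-\xi^G_j)\le s. \tag{11}$$

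Define $\varphi$ as $\theta$ was defined, with $(c,C)$ in place of $(v,w)$. Suppose that $\varphi<\theta$ and that the minimum is attained at $C_i=(1+\varphi)x_i$. Then $C_i<w_i$, and $z^G=x+\varphi\xi^G$ is allowed in Definition 4.1.

Let $e$ be the unit vector of a reaction out of $i$. The two points

$$\big(z^G\pm(\theta-\varphi)\xi^G,\ k\mp\rho e\big)$$

lie in $Y(t)\times K$, and their midpoint is $(z^G,k)$. Averaging the bilinear function $f_{i,G}$ over them gives

$$o_{i,G}(t,z^G,k)\ge f_{i,G}(z^G,k)+\rho(\theta-\varphi)x_i/|\mathcal G_i|.$$

Summing over $G$ and using (11),

$$\dot C_i\ge(1+\varphi)\dot x_i-n\kappa^Us\varphi+\rho(\theta-\varphi)x_i.$$

If the minimum is attained at $c_i=(1-\varphi)x_i$, use $z^G=x-\varphi\xi^G$ and the parameters $k\pm\rho e$. In both cases,

$$\dot\varphi\ge\rho(\theta-\varphi)-Bs\varphi\qquad\text{almost everywhere on }\{\varphi<\theta\}. \tag{12}$$

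Apply Lemma 3.4 with $\alpha=\min_{[t/2,t]}\theta$. By Theorem 3.5(b), $\alpha\gtrsim\Theta(\rho,t,k)$, and $\alpha\to1$ if $\sigma(k)=0$. Both assertions follow. □

*Remark 4.3.* The failure cannot be avoided by using other bounds that obey the same differential inequalities. Suppose that $k$ is interior to $K$ and that $m(k)\le1/2$ for the joint grouping. Let $v\le x\le w$ be locally absolutely continuous, with $\dot v_i\le f_i(z,q)$ for all $q\in K$ and $z\in[v,w]\cap\Delta$ with $z_i=v_i$, and with the reverse inequality for $w_i$. Testing these inequalities at $z=x\pm\theta\xi^G$ gives (10) on $\{\theta<1\}$ for large times. Hence $\liminf\theta\ge1$.

## 5. Complexity of the Branch-and-bound Algorithm

On each box $K$, compute the state bounds (4) and any admissible relaxations. Use the lower bound

$$LB(K)=\inf_{k\in K}\frac1T\int_0^T\operatorname{dist}\big(\hat x(t),\ [c,C](t,k)\cap[v,w](t)\big)^2dt. \tag{13}$$

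For convex $c$ and concave $C$, this is the integral relaxation of Singer and Barton (2006a), obtained from the composition rule of McCormick (1976).

At each node, the algorithm evaluates $J_T$ at one or more points of $K$ and updates the incumbent value $UB$. It discards $K$ if $LB(K)\ge UB-\varepsilon$, and otherwise bisects a longest edge. Nodes may be processed in any order. Let $N(T)$ be the number of nodes, and put $\omega_T(k)=1/T+\sigma(k)$. In this section, hidden constants may also depend on $\varepsilon$ and on $\sup_t\|\hat x(t)\|$.

**THEOREM 5.1.** *For all $T\ge1$,*

$$N(T)\lesssim\int_P\omega_T(k)^{-d}\,dk.$$

*Moreover, there is $\gamma>0$, depending only on the network, the grouping and $P$, with the following property. Let $P'\subseteq P$ be closed. Suppose that, for some $t_0$, $\|\hat x(t)-\pi(k)\|_\infty\le\gamma$ for all $k\in P'$ and $t\ge t_0$. Suppose also that $\min_PJ_T>2\varepsilon$ for all large $T$. Then, for all large $T$,*

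$$N(T)\gtrsim\int_{P'}\omega_T(k)^{-d}\,dk.$$

*Proof.* Longest-edge bisection keeps the aspect ratio below the larger of $2$ and that of $P$. Hence $\operatorname{vol}K\asymp\delta^d$ at every node.

For any $k,k'\in K$, Theorem 3.5(a) gives

$$J_T(k)-LB(K)\lesssim\sup_{t\le T}\|w-v\|_1\lesssim\delta/\omega_T(k').$$

A box is therefore bisected only if $\delta\gtrsim\omega_T(k')$ for every $k'\in K$. It follows that the tree is finite and that the leaf $K(k')$ containing $k'$ has volume $\gtrsim\omega_T(k')^d$. The number of leaves is $\int_Pdk'/\operatorname{vol}K(k')$, which proves the upper estimate.

For the lower estimate, Theorems 3.5(b) and 4.2 provide $\gamma_1>0$ such that

$$[c,C]\cap[v,w]\supseteq x+\gamma_1\Theta(\rho,t,k)^2\,[-1,1]^n$$

under the hypotheses of Theorem 4.2. Set $\gamma=\gamma_1/(3(3+L)^2)$. Choose $\Lambda\ge1$ so that the integrand in (13) never exceeds $\Lambda\varepsilon$.

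Let $k'\in K\cap P'$ and $\rho=\Lambda\omega_T(k')$. Suppose that $(1+L)\rho\le\min\{\mu,\gamma\}$ and that every edge of $K$ has length at least $2\rho$. Then some $k$ with $\|k-k'\|_\infty\le\rho$ satisfies $k+[-\rho,\rho]^d\subseteq K$, and $\sigma(k)\le(1+L)\rho\le\mu$.

For $t\ge T/\Lambda$, we have $1/t\le\rho$, so $\Theta(\rho,t,k)\ge1/(3+L)$. If $T$ is large, independently of $K$ and $k'$, these times also satisfy $t\ge\max\{t_0,t_1\}$ and

$$\|\hat x(t)-x(t,k)\|_\infty\le\gamma+L\rho+Le^{-\lambda t}\le3\gamma.$$

The integrand in (13) at $k$ thus vanishes on $[T/\Lambda,T]$. Consequently $LB(K)\le\varepsilon<UB-\varepsilon$, and $K$ is not discarded.

For a leaf containing $k'\in P'$, either some edge is shorter than $2\rho$, or $\rho$ exceeds a positive constant. In both cases its volume is $\lesssim\omega_T(k')^d$. Integrating the reciprocal volume over $P'$ completes the proof. □

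**COROLLARY 5.2.** *(a) If $m>1/2$ throughout $P$, then $N(T)$ is bounded independently of $T\geq1$.*

*(b) Let $\hat x(t)=x(t,k^*)+e(t)$ with $k^*\in P$. Suppose that $e$ is periodic with mean zero, that $\|e(t)\|_\infty\le\gamma/3$, and that the mean of $\|e\|_2^2$ exceeds $2\varepsilon$. Then the lower estimate of Theorem 5.1 holds with $P'$ a neighborhood of $k^*$ in $P$. If $m(k^*)<1/2$, then $N(T)\asymp T^d$ as $T\to\infty$, with constants that also depend on $k^*$.*

*Proof.* In (a), $\sigma$ has a positive minimum on $P$. In (b), (2) shows that $J_T(k)$ converges uniformly to $\|\pi(k)-\pi(k^*)\|_2^2$ plus the mean of $\|e\|_2^2$. Take $P'=\{k\in P:\|\pi(k)-\pi(k^*)\|_\infty\le\gamma/3\}$. If $m(k^*)<1/2$, then $\omega_T=1/T$ near $k^*$. □

## 6. Nonlinear Kinetics

The threshold is not peculiar to first-order rate laws. Consider $\dot x=f(x,p)$, $x(0)=x_0$, with linear invariants $Mf\equiv0$. Suppose that the solution $x(t)$ for $p=p^*$ converges to $x^*$, and that $f$ is twice continuously differentiable near the closure of $\{(x(t),p^*):t\ge0\}$. Put

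$$A=\partial_xf(x^*,p^*),\qquad S_i=\{i\}\cup\{j:A_{ij}\ne0\},\qquad K=p^*+[-\delta,\delta]^{n_p}.$$

Let $H=\{z:Mz=Mx_0\}$, and let the natural set $\bar X\subseteq H$ contain a neighborhood of $x^*$ in $H$.

By *differential-inequality bounds* we mean locally absolutely continuous functions $v\le x\le w$ on $[0,\infty)$ with the following property. Almost everywhere, $\dot v_i\le f_i(z,q)$ for all $q\in K$ and $z\in[v,w]\cap\bar X$ with $z_i=v_i$, and the reverse inequality holds for $w_i$. Constants in this section may depend on everything except $\delta$, $t$ and the bounds.

**THEOREM 6.1.** *Suppose that no row of $\partial_pf(x^*,p^*)$ vanishes.*

*(a) Let $Au=0$ for a vector $u$ with no zero entry. Suppose that, for every $i$ and every $g$ in the row space of $M$,*

$$\sum_{j\in S_i}|g_ju_j|\le\frac12\sum_{j=1}^n|g_ju_j|. \tag{14}$$

*Then, for small $\delta$, all differential-inequality bounds satisfy $\liminf_{t\to\infty}(w_i-v_i)\gtrsim\sqrt\delta$ for every $i$.*

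*(b) Let $M=\mathbf 1^T$, let $A$ be irreducible with nonnegative off-diagonal entries, and let $\pi\in\Delta$ satisfy $A\pi=0$. Differential-inequality bounds with $\sup_t\|w-v\|_1=O(\delta)$ as $\delta\to0$ exist if and only if $\max_i\pi[S_i]>1/2$.*

*Proof.* (a) Fix $i$. Set $\xi_i=|u_i|$, and set $\xi_j=\operatorname{sgn}(A_{ij})|u_j|$ for the other $j\in S_i$. Let $M_j$ denote column $j$ of $M$. The convex set

$$\Big\{\sum_{j\notin S_i}\xi_jM_j:|\xi_j|\le|u_j|\Big\}$$

has support function $\sum_{j\notin S_i}|g_ju_j|$ in the direction $\zeta$, where $g=M^T\zeta$. By (14), this set contains $-\sum_{j\in S_i}\xi_jM_j$. Hence $\xi$ extends to a vector with $|\xi|\le|u|$ and $M\xi=0$. Since $(Au)_i=0$,

$$(A\xi)_i=A_{ii}|u_i|+\sum_{j\ne i}|A_{ij}u_j|\ge0.$$

Let $\theta=\min_i\min\{x_i-v_i,w_i-x_i\}/|u_i|$, and take $t$ so large that $\|x(t)-x^*\|\le\delta$. Suppose that $\theta$ is small and is attained at $w_i$ or $v_i$. Test the corresponding inequality at $z=x+\theta\xi$ or $z=x-\theta\xi$, and at the corner of $K$ that respectively maximizes or minimizes $\partial_pf_i(x^*,p^*)\,q$. Taylor's theorem gives

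$$\dot\theta\ge a\delta-O(\theta^2+\delta^2)$$

for a constant $a>0$. For small $a'>0$ and small $\delta$, we therefore have $\dot\theta\ge a\delta/2$ whenever $\theta\le a'\sqrt\delta$. This proves (a).

(b) Necessity follows from (a) with $u=\pi$. For sufficiency, let $\sigma=2\max_i\pi[S_i]-1>0$. Solve

$$\dot v_i=\min_{F_i^L\times K}f_i,\qquad\dot w_i=\max_{F_i^U\times K}f_i,\qquad v(0)=w(0)=x_0,$$

with the faces taken in $H$. Repeat the proof of Lemma 3.1, dropping the sign constraints and taking for $q$ an optimizer of $f_i(z,\cdot)$. It shows that the solution exists and encloses the states as long as $R=\|w-v\|_1$ remains small. During that time, $\dot R=O(R+\delta)$.

Fix a small $\epsilon>0$, and choose $t_2$ with $\|x(t)-x^*\|\le\epsilon$ for $t\ge t_2$. By Gronwall's lemma, $R=O(\delta)$ on $[0,t_2]$. After $t_2$, and while $R\le\epsilon$, the mean value theorem gives (6) for $r=w-v$. The coefficients $k_{ji}$ become $A_{ij}$, and the error becomes $O(\delta+\epsilon R)$, with a constant independent of $\epsilon$.

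Identity (7) is unchanged. Lemma 3.2, with $\kappa$ the least positive off-diagonal entry of $A$, gives

$$\frac d{dt}\nu^Tr\le-\eta\sigma R+O(\delta+\epsilon R).$$

Choose $\epsilon$ small enough to absorb the term $O(\epsilon R)$ into $\eta\sigma R/2$. Then $\nu^Tr$ remains $O(\delta)$, and for small $\delta$ the width $R$ never reaches $\epsilon$. □

Part (a) places no restriction on reaction orders or on the signs of the Jacobian.

## 7. Case Studies

### 7.1. IRREVERSIBLE CYCLE

Consider $\mathrm A_1\to\cdots\to\mathrm A_n\to\mathrm A_1$ with $n\ge3$, $x_0=\mathbf 1/n$ and $K=[1-\rho,1+\rho]^n$, where $0<\rho<1$. At the center of $K$, $m=2/n$. By symmetry, (4) reduces to two scalar equations:

$$\dot v=(1-\rho)\max\{v,\ 1-v-(n-2)w\}-(1+\rho)v,$$
$$\dot w=(1+\rho)\min\{w,\ 1-w-(n-2)v\}-(1-\rho)w.$$

For $n=3$, they have the equilibrium $v=(1-\rho)^2/(3+\rho^2)$, $w=(1+\rho)^2/(3+\rho^2)$, whose width is of order $\rho$. For $n\ge4$, they have the equilibrium $v=0$, $w=(1+\rho)/2$. This agrees with Theorem 3.6, since $\pi_i/m=1/2$.

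### 7.2. REVERSIBLE SERIES REACTION

For $\mathrm A_1\rightleftharpoons\cdots\rightleftharpoons\mathrm A_n$, we have $d=2n-2$ and $\pi_{i+1}/\pi_i=k_{i,i+1}/k_{i+1,i}$. Here $m$ is the largest mass of at most $b$ consecutive species, with $b=2$ for the separate grouping and $b=3$ for the joint grouping.

If $n<2b$, the first and last such windows overlap and cover all species. Hence $m>1/2$ for all positive rate constants.

If $n>2b$, equal rate constants give $m=b/n<1/2$, and Corollary 5.2(b) applies.

If $n=2b$, put $g=2\pi[\{1,\dots,b\}]-1$, so that $\sigma\ge|g|$. The ratio $(1-g)/(1+g)$ is proportional to $k_{b,b+1}$. Thus $\partial g/\partial k_{b,b+1}$ is negative and bounded away from zero on $P$, and Theorem 5.1 gives $N(T)\lesssim T^{d-1}$. For the reverse estimate, take $k^*$ interior to $P$ with a symmetric equilibrium concentrated on the two end species. Near $k^*$ we have $\sigma=|g|$, and the slab $|g|\le1/T$ has volume of order $1/T$. The data of Corollary 5.2(b) then give $N(T)\gtrsim T^{d-1}$.

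*Table 1.* Worst-case growth of $N(T)$ over positive parameter boxes, bounded data and tolerances, each held fixed as $T\to\infty$.

| State bounds | Bounded | Order $T^{2n-3}$ | Order $T^{2n-2}$ |
|---|---|---|---|
| Interval refinement | $n\le3$ | $n=4$ | $n\ge5$ |
| Linear programming | $n\le5$ | $n=6$ | $n\ge7$ |

The three-species problem of Singer and Barton (2006a) has fitted constants $(4,2,40,20)$. These give $\pi=(1,2,4)/7$, so $m=6/7$ for interval refinement and $m=1$ for linear programming.

### 7.3. NETWORKS THAT PASS FOR ALL RATE CONSTANTS

**PROPOSITION 7.1.** *We have $m(k)>1/2$ for all positive $k$ if and only if some probability distribution on the blocks covers every species with probability at least $1/2$, and some species with probability greater than $1/2$.*

*Proof.* A strongly connected graph carries a positive circulation $\phi$. For any positive $\pi\in\Delta$, the constants $k_{ji}=\phi_{ji}/\pi_j$ have equilibrium $\pi$. Let $W$ have the rows $(2\cdot\mathbf 1_S-\mathbf 1)^T$, one for each block. The first condition then says that no $z\ge\mathbf 1$ satisfies $Wz\le0$. By Farkas' lemma, this holds exactly when some $\zeta\ge0$ satisfies $W^T\zeta\ge0$ and $W^T\zeta\ne0$. Normalizing $\zeta$ gives the second condition. □

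## 8. Conclusions

For closed, strongly connected first-order networks, the long-time behavior of the state bounds is decided by one number, the largest equilibrium mass of a block. Above one half, the bounds converge uniformly in time. At or below one half, they approach a box of fixed size however small the parameter box is, and admissible relaxations do not repair the loss. The test costs one equilibrium computation per parameter value, and it shows when linear programming changes the outcome relative to interval refinement. It fails in any network where each species has at most $D$ precursors and holds at most $1/(2D+2)$ of the equilibrium mass.

The negative results concern intervals in the species coordinates. They do not apply to changes of variables, redundant states or other set representations, and they identify the networks on which such devices are needed. For general kinetics with several invariants, Theorem 6.1(a) gives an obstruction, but an equally explicit converse remains open.
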